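# Lower bounds on the number of steps of the fast thresholding algorithm with feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NST+HT+FB combines null space tuning, hard thresholding and feedback. It recovers an $s$-sparse vector from exact measurements in $O(s)$ steps when the restricted isometry constant $\delta$ and its preconditioned version $\gamma$ are small. Han, Li, Song and Wang showed that specific signals need fewer steps. For Gaussian entries their bound is asymptotically $\frac32\ln s/\ln(1/\rho)$, where $\rho=\sqrt2\gamma/\sqrt{1-\delta^2}$. We show how far such savings can go. For every signal with $s$ nonzero entries, we determine the worst-case number of steps within a factor of two, provided $\gamma\le(1-\delta^2)/60$. For Gaussian entries on a fixed support, we construct one matrix with at most $s^{1+\varepsilon}$ columns, chosen before the signal, that forces $(\frac32-\varepsilon)\ln s/\ln(C/\gamma)$ steps with probability tending to one. Here $C=C(\varepsilon,\delta)$. Thus the order $\ln s$ is optimal, and so is the leading constant $3/2$ as $\gamma\to0$ with $\delta$ fixed.

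## 1. Introduction

Compressive sensing seeks a vector $x\in\mathbb R^N$ with $s$ nonzero entries from the measurements
$$y=Ax,\qquad A\in\mathbb R^{M\times N},\quad M<N.$$
Many greedy and thresholding methods solve a least squares problem at every step. They are exact once they have found the support, so their cost is measured by a finite number of steps.

Upper bounds on this number are well developed. Needell and Tropp [1] bounded the iteration count of CoSaMP in terms of the dyadic bands occupied by the signal. Foucart [2] gave a bound for hard thresholding pursuit (HTP) that is logarithmic in the ratio of $\|x\|_2$ to the smallest nonzero entry. Bouchot, Foucart and Hitczenko [3] obtained $O(s)$ steps for all signals and logarithmic bounds for specific ones. Shen and Li [4] treated support recovery by a larger family of algorithms.

Li, Liu and Mi [5] introduced NST+HT+FB, and variable support sizes are studied in [7]. Han, Li, Song and Wang [6] proved finite convergence when $\delta_{2s}\le\delta$, $\gamma_{3s}\le\gamma$ and
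$$\rho:=\frac{\sqrt2\,\gamma}{\sqrt{1-\delta^2}}<1.$$
Their Theorem 5.2 gives $O(s)$ steps under the same condition on $\delta_{3s}$. Their Lemma 5.6 gives about $\ln(\|x\|_2/\widehat x_s)/\ln(1/\rho)$ steps, where $\widehat x_s$ is the smallest nonzero magnitude. For Gaussian entries, the proof of their Proposition 5.7 turns this into $(\frac32+o(1))\ln s/\ln(1/\rho)$. We know of no published matching lower bounds for specific signals.

This article first settles the worst case for each signal. Theorem 4.3 shows that, for small $\gamma$, it is within a factor of two of the number of scales, at ratio $\gamma/20$, among the tail norms of $x$.

The matrix in that theorem depends on $x$, so it says nothing about a random signal drawn after the matrix. One might expect such a signal to be easier, because a fixed matrix cannot be aligned with it. Theorem 5.7 shows that Gaussian entries on a fixed support give no gain to leading order: a single matrix forces
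$$\Big(\frac32-\varepsilon\Big)\frac{\ln s}{\ln (C(\varepsilon,\delta)/\gamma)}$$
steps with probability tending to one. In this example the first three steps read the signal and record it in the wrongly selected indices. Those indices then steer the later steps. A much simpler example, Proposition 5.1, shows that order $\ln s$ is also necessary for Parseval frames, and hence for HTP.

Our matrices are specially designed and nearly square. For small $\gamma$ the latter is forced by the hypothesis, since taking a trace gives $\gamma_1\ge1-M/N$.

The following notation is used. The support of $x$ is $S$, and $|S|=s$. The nonzero magnitudes are $\widehat x_1\ge\dots\ge\widehat x_s$. Restrictions to index sets are written $x_T$, $A_T$ and $G_{TT'}$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

## 2. The framework of NST+HT+FB

Let $A$ have full row rank, and let $\mathbb P=I-A^*(AA^*)^{-1}A$ be the projection onto its kernel. Starting from $u^0=0$, step $k\ge1$ of NST+HT+FB computes
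$$\begin{aligned}
x^k&=u^{k-1}+A^*(AA^*)^{-1}(y-Au^{k-1}),\\
T_k&=\text{the indices of the $s$ largest entries of }|x^k|,\\
u^k_{T_k}&=x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c},\qquad u^k_{T_k^c}=0.
\end{aligned}$$
Ties are broken by the order of the indices. For a Parseval frame, that is, when $AA^*=I$, this is HTP. Let $n(A,x)$ be the least $k$ with $u^k=x$.

We call $x^k_j$ the *score* of $j$. Indices in $T_k$ are *active*, and those in $H_k=S\setminus T_k$ are *missed*. The $s$th largest absolute score is the *threshold*. Put $H_0=S$ and $w^k=u^k-x$. Since $Ax^k=y$, the feedback is a least squares fit, and
$$x^k=x+\mathbb Pw^{k-1},\qquad w^k_{H_k}=-x_{H_k},\qquad (A^*Aw^k)_{T_k}=0. \tag{2.1}$$
The vector $w^k$ vanishes outside $T_k\cup H_k$.

## 3. Preliminary results

**Definition 3.1** [5, 8]**.** The RIP and P-RIP constants of $A$ are
$$\delta_t=\max_{|T|\le t}\|I-A_T^*A_T\|,\qquad \gamma_t=\max_{|T|\le t}\|\mathbb P_{TT}\|.$$
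For $\delta,\gamma\in(0,1)$, let $\mathcal A(\delta,\gamma)$ consist of the matrices of any size with full row rank, $\delta_{2s}\le\delta$ and $\gamma_{3s}\le\gamma$.

**Lemma 3.2** [6, Lemmas 4.1 and 4.2]**.** *If $A\in\mathcal A(\delta,\gamma)$, then for all $k\ge0$,*
$$\|w^k\|\le\frac{\|x_{H_k}\|}{\sqrt{1-\delta^2}},\qquad \|x_{H_{k+1}}\|\le\sqrt2\,\gamma\|w^k\|\le\rho\|x_{H_k}\|.$$

The next lemma is a variant of Naimark's dilation. It prescribes $A^*A$ and $\mathbb P$ independently on a set of indices.

**Lemma 3.3.** *Let $G$ and $Q$ be symmetric matrices indexed by a set $\Omega$, with $\|G-I\|\le\frac12$ and $0\preceq Q\preceq\frac12I$. Let $U:\mathbb R^\Omega\to\mathbb R^{\Omega'}$ be an isometry, and suppose that every submatrix formed by at most $3s$ rows of $U$ has norm at most $\omega\le1$. Then there is a matrix $A$ of full row rank, with columns indexed by the disjoint union $\Omega\cup\Omega'$, such that*
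$$(A^*A)_{\Omega\Omega}=G,\qquad \mathbb P=\begin{pmatrix}Q&(Q-Q^2)^{1/2}U^*\\ U(Q-Q^2)^{1/2}&U(I-Q)U^*\end{pmatrix},$$
$$\delta_{3s}\le\|G-I\|+3\omega,\qquad \gamma_{3s}\le\|Q\|+\omega^2 .$$
*If $G=I-Q$, then $A$ is a Parseval frame.*

**Proof.** Let $R=Q^{1/2}(I-Q)^{-1/2}$, so that $\|R\|\le1$. Complete $U$ to an orthogonal matrix $(U,U_\perp)$, and set
$$A=\begin{pmatrix}G^{1/2}&-G^{1/2}RU^*\\0&U_\perp^*\end{pmatrix}.$$
The columns of $\binom{Q^{1/2}}{U(I-Q)^{1/2}}$ are an orthonormal basis of $\ker A$. This gives $\mathbb P$ and the bound on $\gamma_{3s}$. The bound on $\delta_{3s}$ follows from
$$A^*A-I=\begin{pmatrix}G-I&-GRU^*\\-URG&U(RGR-I)U^*\end{pmatrix}. \tag{3.1}$$
If $G=I-Q$, then $G^{1/2}R=Q^{1/2}$, and hence $AA^*=I$. ∎

The *$L$-fold dilation* is the choice $U=L^{-1/2}(I,\dots,I)^*$ with $L$ blocks. For it we may take $\omega=\sqrt{3s/L}$.

## 4. The number of iterations for a prescribed signal

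Let $t_j=(\widehat x_j^2+\dots+\widehat x_s^2)^{1/2}$, $1\le j\le s$, be the tail norms of $x$, and put $t_{s+1}=0$. For $\sigma\in(0,1)$, let $\mathcal N_\sigma(x)$ be the largest length of a sequence of nonzero tail norms in which each term is at most $\sigma$ times its predecessor. A longest sequence is obtained greedily, by starting from $t_1$ and always taking the largest admissible term.

**Lemma 4.1.** *If $A\in\mathcal A(\delta,\gamma)$, $\rho<1$ and $\sqrt2\rho^l\le\sigma$ for an integer $l$, then $n(A,x)\le l\,\mathcal N_\sigma(x)$.*

**Proof.** Let $H\subseteq S$ be nonempty, and let $j$ be the largest index with $t_j\ge\|x_H\|$. Then $j$ is at least the rank of the largest entry of $x_H$, so $\widehat x_j\le\|x_H\|$. Hence
$$\|x_H\|^2\le t_j^2=\widehat x_j^2+t_{j+1}^2<2\|x_H\|^2 .$$
Apply this to the nonempty sets among $H_0,H_l,H_{2l},\dots$. By Lemma 3.2, the result is an admissible sequence of length $\lceil n(A,x)/l\rceil$. ∎

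The lower bound uses a tridiagonal matrix along which progress is made one block at a time, as in Nesterov's worst-case function [9].

**Lemma 4.2.** *Let $\delta,\gamma\in(0,1)$ and $\sigma=\gamma/20$. For every $x$ with $s$ nonzero entries, padded with zeros to length $N=O(s^4/\min(\delta,\gamma)^2)$, there is $A\in\mathcal A(\delta,\gamma)$ with $n(A,x)\ge\mathcal N_\sigma(x)$. If $\delta\ge\gamma$, then $A$ can be a Parseval frame.*

**Proof.** Let $m=\mathcal N_\sigma(x)$. Let $S=S_0\supset\dots\supset S_{m-1}$ be the index sets of the greedy tails, and let $S_m=\emptyset$. Put
$$B_k=S_k\setminus S_{k+1},\qquad y_k=\|x_{B_k}\|,\qquad v_k=x_{B_k}/y_k.$$
Then $y_k\ge0.99\|x_{S_k}\|$ and $y_{k+1}\le\gamma y_k/16$. By the greedy choice, the tail that starts at any entry of $B_k$ has norm greater than $\sigma\|x_{S_k}\|$. Therefore
$$|x_i|>\sigma\|x_{S_k}\|/\sqrt s\qquad(i\in S\setminus S_{k+1}). \tag{4.1}$$

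Set $a_{m-1}=y_m=0$, and define $a_{m-2},\dots,a_0$ by
$$a_{k-1}y_{k-1}=(1-\gamma/4)y_k-a_ky_{k+1}.$$
Backward induction gives $0<a_{k-1}\le y_k/y_{k-1}\le\gamma/16$. On $\Omega=S$ let
$$Q=\frac\gamma4I+\sum_{k=0}^{m-2}a_k(v_kv_{k+1}^*+v_{k+1}v_k^*).$$
Then $\frac\gamma8I\preceq Q\preceq\frac{3\gamma}8I$, and $x-Qx$ vanishes on $S_1$. Take $G=I-Q$ if $\delta\ge\gamma$, and $G=I$ otherwise. Use the $L$-fold dilation with $L=\lceil C_0s^3/\min(\delta,\gamma)^2\rceil$, where $C_0$ is a large absolute constant. Then $A\in\mathcal A(\delta,\gamma)$ and $\delta_{2s}\le\frac12$.

Suppose that $H_k=S_k$ for some $k\le m-2$, and write $t=\|x_{S_k}\|$. Let $\bar w\in\mathbb R^S$ equal $-x$ on $S_k$ and satisfy $(G\bar w)_{S\setminus S_k}=0$. By tridiagonality,
$$\bar w=-x_{S_k}+z,\qquad z\in\operatorname{span}(v_0,\dots,v_{k-1}),\quad \|z\|\le t/10.$$
Thus $x+Q\bar w$ vanishes on $S_{k+1}$. On $B_l$, $l\le k$, it is a multiple of $x_{B_l}$. The factor is at least $\frac12$, because $\|Q\bar w\|\le y_l/2$.

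By (2.1), (3.1) and $\|w^k\|\le2t$, we have $\|w^k_{\Omega'}\|=O(\omega t)$ and $\|w^k_S-\bar w\|=O(\omega^2t)$. Consequently
$$x^{k+1}_S=x+Q\bar w+O(\omega^2t),\qquad x^{k+1}_{\Omega'}=Ub,\qquad b=(Q-Q^2)^{1/2}w^k_S+O(\omega^2t).$$
In particular, $\sqrt\gamma\,t/5\le\|b\|\le2t$. The absolute scores now compare as follows.

- On $S\setminus S_{k+1}$ they are at least $\sigma t/(4\sqrt s)$, by (4.1).
- On $\Omega'$ they are at most $2t/\sqrt L$, and at least $L$ of them are at least $\sqrt\gamma\,t/(5\sqrt{sL})$.
- On $S_{k+1}$ they are $O(st/L)$.

For large $C_0$ this gives $H_{k+1}=S_{k+1}$. By induction $H_{m-1}\ne\emptyset$, so $n(A,x)\ge m$. ∎

**Theorem 4.3.** *Let $\rho<1$. For every signal $x$ with $s$ nonzero entries, padded with zeros as needed,*
$$\mathcal N_{\gamma/20}(x)\ \le\ \max_{A\in\mathcal A(\delta,\gamma)}n(A,x)\ \le\ \Big\lceil\frac{\ln(20\sqrt2/\gamma)}{\ln(1/\rho)}\Big\rceil\,\mathcal N_{\gamma/20}(x).$$
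*The factor on the right is at most $2$ when $\gamma\le(1-\delta^2)/60$.*

**Proof.** Combine Lemmas 4.1 and 4.2. The last condition implies $\sqrt2\rho^2\le\gamma/20$. ∎

**Remark 4.4.** Fix $\delta$ and $\gamma$ with $\rho<1$. The worst case has order $\ln s$ for flat signals and order $s$ for geometrically decaying ones. For $r$ flat groups of equal size at widely separated magnitudes, it has order $r\ln(2s/r)$. Neither the linear nor the logarithmic bound of [6] gives this last order.

## 5. The number of iterations for Gaussian signals

In this section $S=\{1,\dots,s\}$, the entries of $x_S$ are independent standard Gaussians, and the matrix does not depend on $x$. Put $\ell=\ln s$. "With high probability" means with probability $1-o(1)$ as $s\to\infty$, all other parameters being fixed.

### 5.1. Parseval frames

**Proposition 5.1.** *Let $0<\gamma\le\frac12$. For all large $s$ there is a Parseval frame $A$ with $O(s^5)$ columns and $\delta_{3s}=\gamma_{3s}\le\gamma$ such that, with high probability,*
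$$n(A,x)\ge(1-o(1))\frac{\ln s}{\ln(2/\gamma)}.$$

**Proof.** Give each $i\in S$ a partner $i'$. Let $Q$ consist of the blocks $a\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ on the pairs $\{i,i'\}$, where $2a=\gamma-3s^{-3}$. Take $G=I-Q$ and the $s^4$-fold dilation.

Relabel so that $|x_1|<\dots<|x_s|$, and let $\Phi$ be the distribution function of the absolute value of a standard Gaussian. By Chernoff's bound, with high probability $\Phi(|x_j|)=(1+o(1))j/s$ uniformly for $j\ge\ell$. Since $\Phi$ is concave on $[0,\infty)$,
$$|x_j|/|x_{j'}|\le(1+o(1))\,j/j'\qquad(\ell\le j\le j').$$

Suppose that $H_k=\{1,\dots,p\}$, and that no partner of a missed index and no index of $\Omega'$ is active. Then $w^k=-x_{H_k}$. The next absolute scores of $i$ and $i'$ are $(1-a)|x_i|$ and $a|x_i|$ for $i\le p$, and $|x_i|$ and $0$ for $i>p$. Those on $\Omega'$ are at most $\|x\|/s^2$.

Fix $a'<\gamma/2$, and suppose $j=\lfloor a'p\rfloor\ge\ell$. Then $(1-a)|x_j|<a|x_{p-j+1}|$. So $j$ partners and $s-j$ indices of $S$ outrank $j$, which in turn outranks all of $\Omega'$. The supposition therefore holds at step $k+1$, with $|H_{k+1}|\ge\lfloor a'p\rfloor$. Iterate from $p=s$, and let $a'\to\gamma/2$. ∎

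In this example the *number* of missed entries falls by a factor of order $\gamma$ per step, so their *norm* falls by a factor of order $\gamma^{3/2}$. To reach the constant $3/2$, the norm must fall by a factor of order $\gamma$ only. We achieve this by making the algorithm miss entries that are much larger than the threshold.

### 5.2. Construction of the matrix

The construction uses gadgets, in the spirit of Vattani's examples for $k$-means [10]. The plan is as follows.

1. Step 1 aligns the random signs and collects many small missed entries into one large amplitude.
2. Step 2 compares signal entries with fixed multiples of that amplitude.
3. Step 3 uses the comparisons to activate routes to entries whose values are now accurately known.
4. Each later step cancels one group of these entries and copies the remaining routes forward.

Fix $\varepsilon,\delta,\gamma\in(0,1)$, and put
$$\kappa=\frac{\varepsilon}{200},\quad\theta=s^{-\kappa},\quad \alpha=\frac\delta{10},\quad\eta=\frac\gamma{100},\quad\beta=1-\frac\gamma4,\quad J=\lceil1/\kappa\rceil,\quad\zeta=\Big(\frac{\alpha^2}2\Big)^J,$$
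$$\frac1q=\Big\lceil\Big(\frac{\alpha^3\zeta^2\eta}{2}\Big)^{-2/3}\Big\rceil,\qquad m=\Big\lfloor\frac{\ln(\theta^{76}s)}{\ln(1/q)}\Big\rfloor. \tag{5.1}$$
Note that $q\le\frac14$ does not depend on $s$. We write $a\lessapprox b$ for $|a|\le s^{o(1)}b$, uniformly over all indices and steps. We write $a\approx b$ for positive quantities if this holds in both directions.

The set $\Omega$ consists of $S$ and of auxiliary indices called *nodes*. We take
$$G=I-E,\qquad Q=\Delta+F,$$
where $\Delta$ is diagonal and $E$, $F$ are symmetric with zero diagonal. Nonzero entries of $E$ are *wires*, and nonzero entries of $F$ are *links*. Wiring or linking a set means doing so for each of its members. The subsets $R_v,Y_v,V_k,W$ of $S$ introduced below are pairwise disjoint.

**The sign tree.** Let $d=\lceil e^{\sqrt\ell}\rceil$, and let $h$ be the largest integer with $d^h\le\theta^{12}s$. Put
$$\varphi=d^h/s,\qquad f=\lfloor1/(10\varphi)\rfloor,\qquad\mu=\varphi\ell^2.$$
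Then $h\le\sqrt\ell$, $d\approx1$ and $\varphi\approx\mu\approx1/f\approx\theta^{12}$.

The vertices of a complete $d$-ary tree of height $h$ are nodes, and its root is $r_1$. Each vertex $c$ with a parent $v$ has two further nodes $c^\pm$, its *switches*. Each vertex $v$ has a set $R_v\subset S$, and each leaf $v$ has a set $Y_v\subset S$, all of size $f$.

- Wire $c^\pm$ to $c$ with weight $\alpha$, and to the parent of $c$ with weight $\pm\alpha/\sqrt d$.
- Wire $Y_v$ to $v$ with weight $\alpha/\sqrt f$.
- Link $R_v$ with weight $\mu/\sqrt f$ to $v$, to the switches of its children, and to $Y_v$ if $v$ is a leaf.
- Link $R_v$ with weight $\pm\mu/\sqrt f$ to $v^\pm$, if $v\ne r_1$.

**Cells and routers.** For $3\le k\le m$, let $V_k\subset S$ be a union of $b_k=q^{k-m}$ disjoint *cells*, each of size $\lceil\theta^{-47}q^{-k}\rceil$. Let $V=\bigcup_kV_k$. Then
$$b_k\approx\theta^{76}q^ks,\qquad |V|\approx\theta^{29}s.$$

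Let $D$ be the power of two in $[1/\theta,2/\theta)$, so that $D^J\ge s$. The *router* of a cell is a rooted tree of nodes, filled from left to right, in which each vertex has at most $D$ children. Its leaves have depth $J$ and are labelled by the indices of the cell.

Each internal vertex of a router has $2D$ switches. They are labelled by the vectors $\sigma$ that are plus or minus a column of a fixed Hadamard matrix of order $D$. Wire the switch $\sigma$ to its vertex with weight $\alpha/\sqrt{2D}$, and to the $j$th child with weight $\alpha\sigma_j/\sqrt{2D}$.

The *route* to an index $a$ consists of the vertices from the top to the leaf $a$. At each passage to a $j$th child, it also contains the $D$ switches with $\sigma_j=1$. A route has $O(D)$ nodes. The number of nodes of a router is at most a constant times the size of its cell.

**Layers.** For $3\le k\le m$, *layer $k$* consists of a node $r_k$ and a copy of the router of every cell of $V_k,\dots,V_m$. Its leaves labelled by $V_k$ are *inlets*, and those labelled by $V_{k+1}$ are *outlets*.

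- Wire the top of each router for $V_l$ to $r_k$ with weight $\alpha2^{k-l}/\sqrt{b_l}$.
- Wire the inlet $a$ to the index $a$ with weight $\alpha$.
- Link the outlet $a$ to the index $a$ with a weight $\eta_k\in(0,\eta]$, fixed in (5.3) below.
- For $k<m$, link each node of layer $k+1$ to its copy in layer $k$ with weight $\eta$. The copy of $r_{k+1}$ is $r_k$.

**Pools and gates.** For $2\le k\le m$, the *pool* $P_k$ is a set of $p_k$ nodes without wires, where
$$p_2=\lceil\theta^{14}s\rceil,\qquad p_3=\lceil\theta^{26}s\rceil,\qquad p_k=\lceil\theta^{-32}b_{k-1}\rceil\quad(k\ge4).$$
Take one more node $r_2$, a set $W\subset S$ of size $p_2$, and two nodes $(a,0),(a,1)$, called *gates*, for each $a\in V$. Put
$$\nu_k=\eta/\sqrt{p_k},\qquad \xi=s^{-5},\qquad\Lambda_k=\theta^5q^k/\sqrt s.$$

- Link $P_k$ to $r_{k-1}$ with weight $\nu_k$.
- Wire $r_2$ to $W$ with weight $\alpha/\sqrt{p_2}$, and to every gate with weight $\alpha/\sqrt s$.
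- Link $r_1$ to $W$ with weight $3\nu_2$, and to $r_2$ with weight $2\nu_2$.
- For $a\in V_k$, link the gate $(a,j)$ to $a$ with weight $\xi$, and to $r_1$ with weight $\nu_2-\xi(1+j\theta^{17})\Lambda_k$.
- Link $r_2$ to $r_3$ with weight $2\nu_3$, and to the other nodes of layer 3 with weight $\nu_3$.
- Link $(a,j)$ to each node $v$ of the layer-3 router of the cell of $a$ with weight $(-1)^j\xi2^{-a}\chi(v,a)$. Here $\chi(v,a)=1$ if $v$ lies on the route to $a$, and $\chi(v,a)=-1$ otherwise.

Finally, $\Delta$ equals $\varphi$ on the vertices and switches of the sign tree other than $r_1$, and $\gamma/4$ elsewhere.

For large $s$ there are at most $4\varphi s$ nodes, of which $\approx\theta^{29}s$ lie in layers. At least $s/2$ indices of $S$ are *free*, meaning that they have no wires or links.

**Lemma 5.2.** *For large $s$, we have $\|E\|\le\delta/2$ and $0\preceq Q\preceq\frac\gamma2I$.*

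**Proof.** A weighted star has norm equal to the Euclidean norm of its weights. The wires of the sign tree form three families of disjoint stars, of total norm at most $4\alpha$. The star at $r_2$ has norm at most $2\alpha$. In a router, the wires at the switches of one vertex form a matrix with orthogonal rows of norm $\alpha$. Splitting by the parity of the depth, and adding the inlets and the star at $r_k$, bounds a layer by $5\alpha$. These parts are disjoint, so $\|E\|\le5\alpha$.

The links from the sets $R_v$ to nodes have total norm $O(\mu\sqrt d)\lessapprox\varphi$. Those from the $R_v$ to the $Y_v$ have norm $\mu\sqrt f=o(1)$. The *weak* links, those of weight at most $\xi$ at the gates, have norm $o(1)$. The remaining links consist of:

- a star at $r_1$, of norm at most $4\eta$;
- a star at $r_2$, of norm at most $2\eta$;
- disjoint stars at the other $r_k$, of norm $\eta$;
- the paths of copies, of norm at most $2\eta$;
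- the matching at the outlets, of norm at most $\eta$.

Hence $\|F\|\le\gamma/8$, which gives the upper bound. The block of $Q$ on which $\Delta=\gamma/4$ is at least $\frac\gamma8I$. The complementary block is $\varphi I$, and the block between them has norm $\lessapprox\varphi$. A Schur complement gives $Q\succeq0$. ∎

Until the proof of Theorem 5.7, we study the iteration restricted to $\Omega$:
$$x^k=x+(\Delta+F)w^{k-1},\qquad w^k_{H_k}=-x_{H_k},\qquad w^k_{T_k}=(Ew^k)_{T_k}. \tag{5.2}$$
The last equation is solved by a Neumann series, and $\|w^k_{T_k}\|\le\|x_{H_k}\|$. In particular, $w^k$ vanishes at an active index unless a path of wires through active indices joins it to a missed one.

Suppose that one index has been *selected* in every cell. The *route nodes* of layer $k$ are $r_k$ and the nodes on its routes to the selected indices.

**Lemma 5.3.** *Suppose that, at step $k$, the active nodes of layer $k$ are its route nodes together with some outlets. Suppose also that the selected indices $a\in V_k$ are missed, and that their values $-x_a$ are positive with mean $\bar y$. Then:*

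1. *$w^k$ vanishes on the outlets that are not route nodes.*
2. *$w^k\ge\alpha^3\zeta^2\bar y/\sqrt D$ on all route nodes, and $\alpha^2\zeta\sqrt{b_k}\,\bar y\le w^k_{r_k}\le\sqrt{b_k}\,\bar y$.*
3. *If $k<m$, then $w^k=\Gamma_k\bar y$ on every route outlet. The number $\Gamma_k$ does not depend on $x$ or on the selection, and $\Gamma_k\ge\frac12\alpha^3\zeta^2q^{-1/2}$.*

**Proof.** First solve (5.2) on the route nodes alone. The $D$ active switches of a vertex have equal values. For $j'\ne j$, orthogonality gives $\sum_{\sigma:\sigma_j=1}\sigma_{j'}=0$. So extending the solution by zero also satisfies the equations at the extra outlets. This proves the first claim.

The weighted graph on the route nodes is, up to isomorphism, independent of the selection. It is symmetric under permutations of the routes belonging to one $V_l$. Hence the values at $r_k$ and at the route outlets are fixed multiples of $\bar y$. Taking all $-x_a$ equal gives the upper bound at $r_k$.

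All wires in this graph are positive, so any family of walks gives a lower bound in the Neumann series. The direct walks along one route have total weight $\zeta$. Walking up from the $b_k$ missed indices gives $w^k_{r_k}\ge\alpha^2\zeta\sqrt{b_k}\,\bar y$. Continuing down a route for $V_l$ multiplies this by $\alpha2^{k-l}\zeta/\sqrt{b_l}$ at the leaf, and by at least $D^{-1/2}$ times that at its other nodes. Since $2^{k-l}\sqrt{b_k/b_l}\ge1$ and $b_k/b_{k+1}=1/q$, the remaining claims follow. ∎

We complete the construction by setting
$$\eta_3=\beta q/\Gamma_3,\qquad\eta_k=q/\Gamma_k\quad(4\le k<m). \tag{5.3}$$
By (5.1) and Lemma 5.3, these weights are at most $\eta$.

### 5.3. The first three iterations

Put $z_k=w^k_{r_k}$ and $g_v=f^{-1/2}\sum_{i\in R_v}x_i$. With high probability, $\|x\|\le2\sqrt s$, and the normalized sums of $x$ over all sets $R_v$ and $Y_v$ are at most $\ell$ in absolute value. Moreover, there are absolute constants $c_1,C_1>0$ such that, with high probability,
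$$c_1|B||\mathcal I|-C_1\ell\le\#\{i\in B:x_i\in\mathcal I\}\le C_1|B||\mathcal I|+C_1\ell \tag{5.4}$$
for every interval $\mathcal I\subseteq[-1,1]$. Here $B$ ranges over $S$, $V$, $W$, the set of free indices, the cells and the sets $R_v,Y_v$. This follows from Chernoff's bound and a union bound over intervals with endpoints in $s^{-1}\mathbb Z$. Since (5.4) is uniform, it applies to intervals that depend on $x$. We assume these events from now on.

**Lemma 5.4.** *With high probability, the threshold $\tau_1$ of step 1 and the vector $w^1$ have the following properties.*

1. *$\tau_1\approx\theta^{12}$ and $|z_1|\approx\theta^{24}\sqrt s$.*
2. *Each $R_v$ and each $Y_v$ contains $\lessapprox1$ missed indices, and $w^1\lessapprox\theta^{12}$ on them.*
3. *$w^1\lessapprox\theta^{18}d^{t/2}$ at a vertex of the sign tree of height $t$ and at its two switches.*
4. *$w^1\lessapprox\theta^{24}$ on the active indices of the sets $Y_v$, and $w^1=0$ on all other active indices outside the sign tree.*

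**Proof.** We have $x^1=x-Qx$. In the sign tree, a vertex $v\ne r_1$ has score $-\mu g_v$. A switch $c^\pm$, where $c$ has parent $v$, has score $-\mu(g_v\pm g_c)$. An index $i\in Y_v$ has score $\beta x_i-\mu g_v$. The score of $r_1$ is Gaussian with standard deviation at least $3\eta$.

There are at most $4\varphi s$ nodes, so (5.4) for the free indices gives $\tau_1=O(\varphi)$. Thus $r_1$ is active with high probability. Also with high probability, at least $\varphi s/2$ leaves have absolute score at least $\varphi$. The scores on $S$ have uniformly bounded densities. By Markov's inequality, with high probability only $o(\varphi s)$ of them are below $\varphi/\ell$ in absolute value. Hence
$$\varphi/\ell\le\tau_1=O(\varphi).$$

A missed index of $R_v$ or $Y_v$ therefore has $|x_i|\lessapprox\varphi$, and (5.4) gives claim 2. Outside the sign tree, the only nodes that can be active are outlets, and their neighbours along wires are inactive. This gives the second half of claim 4.

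Now eliminate from (5.2) the active switches and the active indices of the sets $Y_v$. For an active vertex $v$ we obtain
$$w^1_v=a_vw^1_v+\frac{\alpha^2}{\sqrt d}\sum_{v'}\psi_{vv'}w^1_{v'}-\frac\alpha{\sqrt f}\sum_{i\in Y_v\cap H_1}x_i,\qquad 0\le a_v\le4\alpha^2. \tag{5.5}$$
The first sum runs over the active neighbours of $v$ in the tree, and the last sum occurs only at leaves. The coefficient $\psi_{vv'}$ is the indicator that the plus switch of the edge is active, minus the indicator that its minus switch is active.

In the norm $\max_v|w_v|d^{-\operatorname{height}(v)/2}$, the linear part of (5.5) has norm at most $6\alpha^2<\frac12$. The last term is $\lessapprox\varphi^{3/2}$. This proves claims 3 and 4, and the upper bound on $|z_1|$.

It remains to bound $|z_1|$ from below. The formula for the switch scores shows that $\psi_{vv'}\in\{0,\operatorname{sign}(g_vg_{v'})\}$. If a leaf $v$ is active and $i\in Y_v$ is missed, then
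$$|\beta x_i-\mu g_v|\le\tau_1\le\mu|g_v|,$$
so $x_ig_v\ge0$. In the variables $-\operatorname{sign}(g_v)w^1_v$, all coefficients and source terms of (5.5) are therefore nonnegative.

With high probability, $1/\ell\le|g_{r_1}|\le\sqrt{\ln\ell}$. Call a vertex $v$ *good* if $\big||g_v|-|g_{r_1}|\big|\le\ell^{-4}$. For a leaf, require in addition that some $i\in Y_v$ has $|x_i^1|<\varphi/\ell$. Given $g_{r_1}$, the other vertices are good independently, each with probability at least $\ell^{-6}$. By Chernoff's bound, with high probability every internal vertex has at least $d\ell^{-7}$ good children.

Good vertices are active. On an edge between good vertices, one switch has absolute score at least $\varphi\ell$, and the other has absolute score at most $2\varphi\ell^{-2}$. So $|\psi|=1$ on that edge. A good leaf has a missed index in $Y_v$ with $|x_i|\ge\varphi$. Keeping only the direct paths of good vertices in the Neumann series gives
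$$|z_1|\ge(d\ell^{-7})^h\Big(\frac{\alpha^2}{\sqrt d}\Big)^h\frac{\alpha\varphi}{\sqrt f}\approx\varphi^2\sqrt s,$$
where we used $h\le\sqrt\ell$. ∎

The iteration commutes with $x\mapsto-x$, so we may assume $z_1>0$. For $3\le k\le m$, put
$$\lambda_k=\Lambda_kz_1\approx\theta^{29}q^k.$$
Call $a\in V_k$ *eligible* if
$$\lambda_k<-x_a<(1+\theta^{17})\lambda_k. \tag{5.6}$$
The length of this interval times the size of a cell is $\approx1/\theta$. By (5.4), every cell contains an eligible index, and we select the smallest one. Almost surely no $-x_a$ equals an endpoint in (5.6), because $z_1$ is one of finitely many linear forms in the entries on the sets $Y_v$.

For $k\ge2$, define $\tau_k=\nu_kz_{k-1}$. We shall show along the way that
$$\tau_2\approx\theta^{17},\qquad\tau_3\approx\theta^{28},\qquad\tau_k\approx\theta^{45}q^k\quad(4\le k\le m). \tag{5.7}$$
These values satisfy
$$\theta^{17}\tau_{k-1}\lessapprox\tau_k,\qquad\theta^{-31}\lessapprox\tau_ks,\qquad\tau_ks=o(p_k).$$

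A quantity is *negligible at step $k$* if it is $\lessapprox\theta\tau_k$. The weak links contribute at most $s^{-3}$ to any score, which is always negligible. An index $i\in S$ is *ordinary at step $k$* if its score is $x_i$ or $\beta x_i$, up to a negligible error. Free indices are always ordinary. We use two observations repeatedly.

**(A)** Suppose that the following hold at step $k$:

- The pool $P_k$ has score $\tau_k$.
- Only $o(\tau_ks)$ other nodes have non-negligible scores.
- All but $o(\tau_ks)$ of the indices $i\in S$ with $|x_i^k|\le\tau_k$ satisfy $|x_i|\le6\tau_k$.

Then the threshold is $\tau_k$. Indeed, by (5.4), the numbers of indices of $S$ with absolute score less than $\tau_k$, and at most $\tau_k$, both have exact order $\tau_ks$. The free indices give the lower bound. So fewer than $s$ absolute scores exceed $\tau_k$, and with the pool at least $s$ reach it. It follows that an ordinary index is missed if $|x_i|\le\tau_k/2$, and active if $|x_i|\ge2\tau_k$.

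**(B)** Suppose that the threshold at step $k\ge2$ is $\tau_k$, and that the leaves of the sign tree are inactive. Then $w^k$ vanishes on the sign tree and on the active indices of all $R_v$ and $Y_v$. If one of these sets consists of ordinary indices, then by (5.4) it has $\lessapprox1$ missed indices. Its links then contribute
$$\lessapprox\mu f^{-1/2}\tau_k\approx\theta^{18}\tau_k$$
to any score at step $k+1$. This is negligible at that step.

The induction will maintain the following statement for $3\le k\le m$.

**$(\mathrm I_k)$**

1. The threshold at step $k$ is $\tau_k$, and it satisfies (5.7). The leaves of the sign tree are inactive.
2. The selected indices of $V_k$ are missed. All other indices of $S$ are ordinary.
3. The active nodes of layer $k$ are its route nodes and some outlets.
4. On active indices, $w^k$ vanishes outside $W\cup\{r_2\}$ and the route nodes of layer $k$.

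**Lemma 5.5.** *With high probability, $(\mathrm I_3)$ holds.*

**Proof.** *Step 2.* The pool $P_2$ has score $\tau_2=\nu_2z_1\approx\theta^{17}$, and $r_2$ has score $2\tau_2$.

Call a vertex of the sign tree *high* if its height $t$ satisfies $d^t>\theta^{-18}$. Call the switches of its children high as well. There are $\lessapprox\theta^{30}s$ high nodes. The sets $R_v$ of the high vertices contain $\lessapprox\theta^{18}s$ indices in total.

By Lemma 5.4, $w^1\lessapprox\theta^9$ at the remaining vertices and at their own switches. Hence the nodes of the sign tree that are not high have scores $\lessapprox\theta^{21}$. The remaining sets $R_v$ and all sets $Y_v$ are ordinary, with errors $\lessapprox\theta^{24}$. The indices of $V$ are also ordinary.

An index $i\in W$ has score $x_i+3\tau_2$ or $\beta x_i+3\tau_2$. In the layers, only outlets can have nonzero scores, and the other pools have score zero. The gates, layers and high nodes together number $\lessapprox\theta^{29}s$. So (A) applies, and the threshold is $\tau_2$. The leaves of the sign tree and all inlets are inactive.

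Every missed $i\in W$ has $-x_i\in[2\tau_2,6\tau_2]$. Every $i\in W$ with $-x_i\in[3\tau_2,\frac72\tau_2]$ is missed. Solving (5.2) on the star at $r_2$ and using (5.4) gives
$$z_2\approx\tau_2^2\sqrt{p_2}\approx\theta^{41}\sqrt s,\qquad z_2>0.$$
The vector $w^2$ equals $\alpha z_2/\sqrt{p_2}\approx\theta^{34}$ on the active indices of $W$. It equals $\alpha z_2/\sqrt s\approx\theta^{41}$ on the active gates, and it vanishes on the layers.

For $a\in V_k$, the gate $(a,j)$ has score exactly
$$\tau_2+\xi\big(w^1_a-(1+j\theta^{17})\lambda_k\big).$$
Here $w_a^1=-x_a$ if $a$ was missed at step 1, and $w_a^1=0$ otherwise. Eligible indices were missed, since $\lambda_k=o(\tau_1)$. Thus, if $a$ is eligible, $(a,0)$ is active and $(a,1)$ is not. Otherwise the two gates have the same status.

*Step 3.* The pool $P_3$ has score $\tau_3=\nu_3z_2\approx\theta^{28}$, and $r_3$ has score $2\tau_3$. By (B) and the values of $w^2$ just found, every index of $S$ is ordinary. The gates and the nodes of the sign tree that are not high have negligible scores. The other pools have score zero. The layers and high nodes number $\lessapprox\theta^{29}s=o(\tau_3s)$. So (A) applies again.

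A node $v$ in a router of layer 3, other than an outlet, has score exactly
$$\tau_3+\frac{\alpha\xi z_2}{\sqrt s}\sum_a2^{-a}\chi(v,a),$$
where $a$ runs over the eligible indices of its cell. The smallest $a$ determines the sign of the sum, as in the usual representation of a decision list by a threshold gate. Hence $v$ is active exactly when it is a route node.

An outlet labelled $a$ has the additional term $\eta_3w_a^2$. This term is nonnegative if $a$ is selected, so the route outlets are active too.

The selected indices of $V_3$ are missed, since $\lambda_3\approx\theta^{29}=o(\tau_3)$. The inlets of all other layers have score zero. Together with (B) and Lemma 5.3, this proves $(\mathrm I_3)$. ∎

### 5.4. The remaining iterations

**Lemma 5.6.** *For large $s$ and $3\le k<m$, $(\mathrm I_k)$ implies $(\mathrm I_{k+1})$.*

**Proof.** Apply Lemma 5.3. The mean $\bar y$ lies in the interval (5.6), so $z_k\approx\lambda_k\sqrt{b_k}$. Thus $P_{k+1}$ has score
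$$\tau_{k+1}\approx\theta^{16}\lambda_k\approx\theta^{45}q^{k+1},$$
as required in (5.7). We examine the other scores at step $k+1$.

*The initial gadgets.* By (B), all $R_v$ and $Y_v$ are ordinary, and the nodes of the sign tree other than $r_1$ have negligible scores. The set $W$ is ordinary at step $k$. Hence (5.4) and the equation on the star at $r_2$ give
$$w^k_{r_2}\lessapprox\frac{\tau_k(\tau_kp_2+1)}{\sqrt{p_2}},\qquad\frac{w^k_{r_2}}{\sqrt{p_3}}\lessapprox\tau_k\Big(\theta^{22}+\frac{\theta^{-20}}s\Big)\lessapprox\theta^{22}\tau_k.$$
So the contributions of $r_2$ to the scores of $P_3$ and of layer 3 are negligible. The values of $w^k$ on the active indices of $W$ are smaller still, so $W$ remains ordinary. The gates and the pools other than $P_{k+1}$ have negligible scores.

*The indices of $V$.* Apart from weak links, these indices are linked only to outlets. By $(\mathrm I_k)$, they are all ordinary except the selected indices of $V_{k+1}$. Let $a$ be one of those.

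If $k=3$, then $a$ was missed at step 3, since $\lambda_4=o(\tau_3)$. If $k\ge4$, then $a$ was active at step $k$, since $\tau_k=o(\lambda_{k+1})$. By (5.3), its score is $\beta(x_a+q\bar y)$ in the first case and $x_a+q\bar y$ in the second, up to a negligible error. Both $-x_a$ and $q\bar y$ lie in the interval (5.6) for $k+1$. Therefore
$$|x_a+q\bar y|\le\theta^{17}\lambda_{k+1}\approx\theta\,\tau_{k+1},$$
and the score of $a$ is negligible.

*The layers.* Each route node of layer $k+1$ receives from its copy in layer $k$ a positive contribution of at least
$$\eta\alpha^3\zeta^2\lambda_k/\sqrt D\approx\theta^{-31/2}\tau_{k+1}.$$
The only other possible contribution is $\eta_{k+1}w_a^k\ge0$, at the outlet of a selected $a$.

Any other node of a layer with a non-negligible score is a route node of layer $k-1$ or $k$, or an outlet whose label was missed at step $k$. By (5.4), the total number of nodes outside $P_{k+1}$ with non-negligible scores is
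$$\lessapprox Db_k+\tau_k|V|+1\lessapprox\theta^{12}\tau_{k+1}s.$$

Since also $b_{k+1}=o(\tau_{k+1}s)$, observation (A) applies. This proves the first three assertions of $(\mathrm I_{k+1})$.

Outside layer $k+1$, the only inlets that can be active are the route inlets of layer $k$. Their labels are ordinary, and $\tau_{k+1}=o(\lambda_k)$, so these labels are not missed. Hence $w^{k+1}$ vanishes on those layers. Together with (B) and Lemma 5.3, this proves the fourth assertion. ∎

**Theorem 5.7.** *Let $\varepsilon,\delta\in(0,1)$. There is a constant $C=C(\varepsilon,\delta)>1$ with the following property. For every $\gamma\in(0,1)$ and all sufficiently large $s$, there is a matrix $A$ of full row rank with*
$$N\le s^{1+\varepsilon},\qquad\delta_{3s}\le\delta,\qquad\gamma_{3s}\le\gamma,$$
*such that, if $x$ has independent standard Gaussian entries on $\{1,\dots,s\}$ and vanishes elsewhere, then with probability tending to one as $s\to\infty$,*
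$$n(A,x)\ge\Big(\frac32-\varepsilon\Big)\frac{\ln s}{\ln(C/\gamma)}.$$

**Proof.** By Lemmas 5.5 and 5.6, with high probability the restricted iteration (5.2) has $H_m\ne\emptyset$. It remains to choose a dilation that does not disturb it.

On this event,
$$\|w^{k-1}\|\lessapprox\theta^{-45}\sqrt s\,\tau_k\qquad(1\le k\le m). \tag{5.8}$$
For $k\le4$, this follows from $\|w^{k-1}\|\le2\|x\|$ and (5.7). For $k\ge5$, every entry missed at step $k-1$ is $\lessapprox\lambda_{k-1}\approx\theta^{-16}\tau_k$.

Let $N'=|\Omega'|=\lceil\theta^{-91}s\rceil$, and let $U$ be a uniformly random isometry independent of $x$. For fixed unit vectors $a$ and $b$, concentration on the sphere gives
$$\Pr(|\langle a,Ub\rangle|>t)\le2e^{-N't^2/2}.$$
Take a union bound over $\frac14$-nets of the unit sphere of $\mathbb R^\Omega$ and of the $3s$-sparse unit vectors of $\mathbb R^{\Omega'}$. These have sizes at most $9^{2s}$ and $(9N')^{3s}$. With high probability we may therefore take $\omega=O(\sqrt{s\ell/N'})=o(1)$ in Lemma 3.3. By Lemma 5.2, the resulting matrix has $\delta_{3s}\le\delta$ and $\gamma_{3s}\le\gamma$. It has at most $2s+N'\le s^{1+\varepsilon}$ columns.

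The vectors $w^k$ of the restricted iteration do not depend on $U$. The same concentration bound and (5.8) show that, with high probability, for all $k\le m$,
$$\|U(Q-Q^2)^{1/2}w^{k-1}\|_\infty\le\frac{\ell\,\|w^{k-1}\|}{\sqrt{N'}}\lessapprox\theta^{1/2}\tau_k.$$
By induction, no index of $\Omega'$ becomes active, and NST+HT+FB coincides with (5.2) through step $m$. By Fubini's theorem and Markov's inequality, we can fix one admissible $U$ for which this holds with high probability over $x$.

Finally, (5.1) gives $1/q\le(C/\gamma)^{2/3}$, where $C$ depends only on $\varepsilon$ and $\delta$. Therefore
$$n(A,x)\ge m+1\ge\frac{(1-76\kappa)\ln s}{\frac23\ln(C/\gamma)}\ge\Big(\frac32-\varepsilon\Big)\frac{\ln s}{\ln(C/\gamma)}.\qquad∎$$

**Corollary 5.8.** *Let $c(\delta,\gamma)$ be the infimum of all $c$ such that, for Gaussian entries on a fixed support,*
$$\sup_{A\in\mathcal A(\delta,\gamma)}\Pr\big(n(A,x)>c\ln s\big)\to0\qquad(s\to\infty).$$
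*Then, for every fixed $\delta\in(0,1)$,*
$$\lim_{\gamma\to0}c(\delta,\gamma)\ln(1/\gamma)=\frac32.$$

**Proof.** Theorem 5.7 gives the lower bound. The upper bound is that of [6, Proposition 5.7]. Indeed, with high probability $\|x\|\le2\sqrt s$ and $\widehat x_s\ge1/(s\ell)$. Lemma 3.2 then gives $c(\delta,\gamma)\le3/(2\ln(1/\rho))$ whenever $\rho<1$. ∎

**Remark 5.9.** Corollary 5.8 lets $s\to\infty$ first and then $\gamma\to0$. It does not determine $c(\delta,\gamma)$ for fixed $\gamma$. The matrix of Theorem 5.7 is not a Parseval frame, and it depends on the support. For Parseval frames, Proposition 5.1 and Lemma 3.2 place the corresponding leading constant between $1$ and $3/2$. We leave its value open.

## 6. Conclusions

For exact measurements and small P-RIP constant, the worst-case number of steps of NST+HT+FB on a given signal is, within a factor of two, the number of scales among its tail norms. For Gaussian entries on a fixed support, the logarithmic bound of [6] has the right order even when the matrix is chosen before the signal. Its leading constant $3/2$ is also optimal as $\gamma\to0$ with $\delta$ fixed. Any improvement of that constant must therefore use more than the bounds on the RIP and P-RIP constants and the Gaussian law of the entries.
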